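# Approachability with Constraints on Both Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite repeated games with vector payoffs in which each player must keep the average payoff, at every stage, in an open convex set of his own. Both constraints may depend on the actions of both players. We assume that each player has a safe action and that the constraints admit no war of attrition, a condition on the one-stage game. Under these assumptions we characterize the approachable sets, convex or not, and prove that the finite-horizon values and the discounted values converge, possibly to different limits. When the opponent's constraint is a half-space and the target is closed and convex, the characterization says that a Lagrange multiplier can be chosen as a concave function of the direction. Without the no-attrition condition, both the characterization and the convergence of the finite-horizon values can fail.

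## 1. Introduction

Blackwell (1956) called a set *approachable* if Player 1 can force the average payoff of a repeated game with vector payoffs to converge to it. He showed that a separation property, which defines the $B$-sets, is sufficient. By Hou (1971) and Spinat (2002), a closed set is approachable exactly when it contains a $B$-set. Vieille (1992) treated a long known horizon, and proved that every set is weakly approachable by Player 1 or weakly excludable by Player 2.

Fournier, Kuperwasser, Munk, Solan, and Weinbaum (2021) added the requirement that the average payoff lie in a set $D$ at every stage. For open convex $D$, they proved that Player 1 can approach $A$ under this requirement if and only if $\overline A\cap\overline D$ is approachable and he has a safe action. They close by asking what happens when Player 2 is restricted. The restriction they suggest concerns his mixed action at each stage. We instead give Player 2 the same kind of constraint as Player 1.

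Such situations are common. Two competing firms must both stay solvent, and the cash flow of each depends on the prices of both. A transmitter and a jammer must each respect a limit on average activity. An opponent of this kind can save for a long time and then spend, so it is not enough to test a strategy against the mixed actions that he can sustain forever.

Several related models have been studied. Shimkin (1994) proved that a value exists in a class of stochastic games in which one player faces long-run average constraints. Altman and Solan (2009) showed that zero-sum games with constraints that depend on both players need not have a value. For differential games with state constraints on both sides, Cardaliaguet et al. (2000) and Bettiol et al. (2006) proved that the value exists when each player controls his own constrained state. Kupferman and Shamash Halevy (2022) studied which player runs out of resources first in turn-based games on graphs. Zhang et al. (2026) gave an example in which an adversary who is feasible on every prefix defeats the learner, and characterized approachability of the origin against adversaries constrained on windows of fixed length.

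Our aim is to extend the theorems of Blackwell, Hou, Spinat, and Vieille to games in which Player $k$ must keep the average payoff in an open convex set $D_k$, for $k=1,2$. We assume that both players have safe actions. We also assume a *no-attrition* condition: when a contest between an account of Player 1 and an account of Player 2 ends in a draw, both accounts grow. Under these assumptions we prove three results.

1. A set $A$ is approachable if and only if $\overline A\cap\overline D_1$ contains a closed set of feasible payoffs that meets $D_2$ and satisfies Blackwell's condition at its points in $D_2$ (Theorem 4). The characterization of Fournier et al. (2021) is the case $D_2=\mathbb R^n$.
2. If $D_2$ is a half-space and $A$ is closed and convex, approachability is equivalent to the existence of a Lagrange multiplier that is concave in the direction (Theorem 11). When $D_1$ is polyhedral, this gives a formula for the value of the zero-sum game whose payoff is the lower limit of the averages (Corollary 13).
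3. Every continuous functional of the rescaled path of payoffs has a limit value, which both players can secure with high probability (Theorem 14). The uniform value need not exist: in a $2\times2$ game, the finite-horizon values tend to $1/4$ and the discounted values tend to $3/8$.

The main difficulty is that the two constraints interact. With one constraint, Player 1 can fall back on his safe action and forget the stages in which he did so. Here those stages may enrich Player 2. Correcting for this may call for further safe stages, and the corrections need not die out. We therefore let Player 1 run a fictitious copy of the game, in which he takes the role of Player 2, and we compare the two plays up to a factor $\theta>1$ that he slowly lowers to $1$. Following a simulated play is the idea of control with a guide, due to Krasovskii and Subbotin (1988). The multiplicative comparison is what preserves both constraints.

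Section 2 presents the model and proves the characterization. Section 3 treats the case in which $D_2$ is a half-space, and Section 4 treats limit values. Section 5 shows that the no-attrition condition cannot be dropped, and Section 6 lists open problems.

## 2. The Model and the Main Result

Let $I$ and $J$ be finite action sets, and let $U:I\times J\to\mathbb R^n$ be extended bilinearly to $\Delta(I)\times\Delta(J)$. Let $F$ be the convex hull of the vectors $U(i,j)$. At stage $t$ the players simultaneously choose actions $i_t$ and $j_t$, which are then announced. They use behavior strategies $\sigma$ and $\tau$. The average payoff is
$$g_t:=\frac1t\sum_{l=1}^tU(i_l,j_l).$$

For $x\in\mathbb R^n$ write $\hat x:=(1,x)\in\mathbb R^{n+1}$, and denote the first coordinate of $X\in\mathbb R^{n+1}$ by $X^0$. Norms and distances are Euclidean. The constant $c:=2\max_{i,j}\|\hat U(i,j)\|$ bounds both the diameter of $F$ and $\|\hat x\|$ for $x\in F$.

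We identify an affine function $\ell$ on $\mathbb R^n$ with the vector for which $\ell(x)=\ell\cdot\hat x$. The *game* $\ell$ is the matrix game with payoff $\ell(U(i,j))$ to Player 1. Its value is
$$v(\ell):=\max_{p\in\Delta(I)}\min_{q\in\Delta(J)}\ell(U(p,q)).$$

The constraint of Player $k$ is a nonempty open convex set $D_k$. It is described by a closed convex cone $\Lambda_k\ne\{0\}$ of affine functions, his *accounts*:
$$D_k=\{x:\lambda(x)>0\text{ for all }\lambda\in\Lambda_k\setminus\{0\}\}.$$
One can always take the cone of all affine functions that are nonnegative on $D_k$. If $D_k$ is given by finitely many strict inequalities, one can take the cone that they generate. Define
$$\delta_k(X):=\min\{\lambda\cdot X:\lambda\in\Lambda_k,\ \|\lambda\|=1\}.$$
This function is superadditive, positively homogeneous, and $1$-Lipschitz. We have $x\in D_k$ if and only if $\delta_k(\hat x)>0$, and the dual cone of $\{\delta_k>0\}$ is $\Lambda_k$.

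**Definition 1.** A strategy of Player $k$ is *admissible* if, against every strategy of the other player, almost surely $g_t\in D_k$ for all $t\ge1$. Player 1 *can approach* a set $A$ if he has an admissible strategy $\sigma$ such that for every $\varepsilon>0$ there is $T$ with
$$P_{\sigma,\tau}\bigl[d(g_t,A)<\varepsilon\text{ for all }t\ge T\bigr]>1-\varepsilon\quad\text{for every admissible }\tau.$$

We use two conditions on the one-stage game.

**(S)** There are *safe actions* $s_1\in I$ and $s_2\in J$: for all $i$ and $j$, $U(s_1,j)\in D_1$ and $U(i,s_2)\in D_2$.

**(NA)** If $(\lambda,\mu)\in\Lambda_1\times\Lambda_2$ is nonzero and $v(\lambda-\mu)=0$, then every pair $(p,q)$ of optimal mixed actions in the game $\lambda-\mu$ satisfies $\lambda(U(p,q))>0$.

By convexity, a safe action never takes the average out of its owner's set. Thus (S) is equivalent to the existence of admissible strategies for both players.

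In (NA) we have $\lambda(U(p,q))=\mu(U(p,q))$, so the condition is symmetric in the players. It rules out a war of attrition, in which each player can keep up with the other but neither account grows.

**Lemma 2.** *Assume (S). Condition (NA) holds in each of the following cases, and in those obtained by exchanging the players.*

*(i) $F\subseteq D_2$.*

*(ii) For every $i\in I$ there is a safe action $i'$ with $\mu(U(i',j))\le\mu(U(i,j))$ for all $j\in J$ and $\mu\in\Lambda_2$.*

Case (ii) applies when the accounts of Player 2 depend only on his own action. It also applies when Player 1 can make any action safe without affecting those accounts, for instance by raising outside funds at a cost.

*Proof.* Let $\lambda,\mu,p,q$ be as in (NA). By (S) and $v(\lambda-\mu)=0$, neither $\lambda$ nor $\mu$ is zero. In case (i), $\mu$ is positive on $F$. In case (ii), let $p'$ be the image of $p$ under $i\mapsto i'$. Since $q$ is optimal,
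$$0<\lambda(U(p',q))\le\mu(U(p',q))\le\mu(U(p,q)).\qquad\square$$

**Definition 3.** A closed set $K\subseteq F$ is a *$B$-set inside $D_2$* if $K\cap D_2\neq\emptyset$ and the following holds. Whenever $y\in K\cap D_2$ is a closest point of $K$ to some $x\in\mathbb R^n$, there is $p\in\Delta(I)$ with
$$\langle x-y,\,U(p,j)-y\rangle\le0\quad\text{for all }j\in J.\tag{1}$$

Nothing is required at points outside $D_2$. In view of the link between $B$-sets and viability theory (As Soulaimani et al., 2009), this notion corresponds to viability with a target (Quincampoix and Veliov, 1998).

**Theorem 4.** *Assume (S) and (NA), and let $A\subseteq\mathbb R^n$ be nonempty. Player 1 can approach $A$ if and only if $\overline A\cap\overline D_1$ contains a $B$-set inside $D_2$.*

We prove necessity in Section 2.1. Section 2.2 develops the main tool, and Section 2.3 uses it to prove sufficiency.

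### 2.1 $B$-Sets and the Necessity of the Condition

Necessity holds in a stronger form and does not require (NA).

**Lemma 5.** *Assume (S), and let $A$ be nonempty. If $\overline A\cap\overline D_1$ contains no $B$-set inside $D_2$, then there are $\eta>0$ and an admissible $\tau$ such that $\limsup_t d(g_t,A)\ge\eta$ almost surely against every admissible $\sigma$.*

*Proof.* Let $A_0:=\overline A\cap\overline D_1\cap F$. If $A_0$ is empty, the compact set $\overline D_1\cap F$ is at a positive distance from $A$, and Player 2 can always play $s_2$. Assume that $A_0\ne\emptyset$.

**Step 1:** Definitions.

For $x\in F\cap D_2$, consider the game that starts after stage $t$ with $g_t=x$. Set
$$V_t(x):=\sup_{T\ge t,\ \tau}\ \inf_\sigma\ E_{\sigma,\tau}\Bigl[\max_{t\le t'\le T}d(g_{t'},A_0)\Bigr].$$
Here $\tau$ ranges over the strategies that keep the average in $D_2$, and $\sigma$ is unrestricted.

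Let $K$ be the set of points $y$ for which there are $t_l\to\infty$ and $y_l\to y$ with $V_{t_l}(y_l)\to0$. This set is closed. It is contained in $A_0$, because $V_t(x)\ge d(x,A_0)$. By compactness:

$(*)$ If $Q\subseteq F\cap D_2$ is compact and disjoint from $K$, then $\liminf_t\inf_QV_t>0$.

**Step 2:** The set $K$ satisfies (1).

Suppose that (1) fails for some $x$ and a closest point $y\in K\cap D_2$. By the minimax theorem there are $q\in\Delta(J)$ and $\gamma>0$ with $\langle x-y,U(i,q)-y\rangle\ge\gamma$ for all $i$. Choose $\rho\in(0,1)$ such that $4\rho c^2<\gamma$ and the closed ball $B$ of radius $2\rho c$ around $y$ lies in $D_2$. Put
$$Q:=\{z\in F\cap B:\langle x-y,z-y\rangle\ge\rho\gamma/2\}.$$
Every $z\in Q$ satisfies $\|x-z\|^2\le\|x-y\|^2-\rho\gamma+4\rho^2c^2<\|x-y\|^2$. Hence $Q\cap K=\emptyset$.

Take $(t_l,y_l)$ as in the definition of $K$, and integers $m_l$ with $m_l/(t_l+m_l)\to\rho$. Starting from $(t_l,y_l)$, let Player 2 play $q$ for $m_l$ stages. For large $l$ the average surely stays in $B$ during these stages. By Chebyshev's inequality for martingales, it ends in $Q$ with probability tending to $1$, uniformly in $\sigma$.

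After each of the finitely many resulting histories, Player 2 can continue with a strategy that nearly attains $V_{t_l+m_l}$. By $(*)$, $\liminf_lV_{t_l}(y_l)>0$, a contradiction.

**Step 3:** The strategy of Player 2.

By the hypothesis and Step 2, $K\cap D_2=\emptyset$. Let $Q\subseteq D_2$ be a compact neighborhood, relative to $F$, of $\operatorname{conv}\{U(i,s_2):i\in I\}$. By $(*)$ there is $\eta'>0$ such that $V_t>2\eta'$ on $Q$ for all large $t$.

Player 2 repeats the following cycle. He plays $s_2$, at least once, until $t$ is large and $g_t\in Q$. He then follows, for finitely many stages, a strategy that witnesses $V_t(g_t)>2\eta'$. This is admissible.

In each cycle, the conditional probability that $d(g_t,A_0)$ reaches $\eta'$ is at least $\eta'/c$. Almost surely, this happens infinitely often. Finally, $d(\cdot,A)$ has a positive lower bound on the compact set $\{x\in F\cap\overline D_1:d(x,A_0)\ge\eta'\}$. $\square$

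### 2.2 The Doubled Game

Throughout this subsection we assume (S) and (NA). Fix a weight $w\in(0,1]$. A *position* of the doubled game is a pair $(X,Z)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$, and its *clock* is $r:=X^0+Z^0$. The initial position is $(0,0)$. In each round Player 1 chooses one of two options.

- In a *real round*, one stage of the game is played against Player 2, and $w\hat U(i,j)$ is added to $X$.
- In a *fictitious round*, Player 1 names $q\in\Delta(J)$, an *adviser* replies with $p\in\Delta(I)$, and $\hat U(p,q)$ is added to $Z$.

An adviser is any function of the earlier fictitious rounds and the current $q$. Player 1 may also end the doubled game after any round by sounding an *alarm*.

**Lemma 6.** *There is $\Theta>1$ with the following property. For every $L\ge2$ there are $r_0\ge1$ and bounded functions $\omega,\pi:[0,\infty)\to[0,\infty)$, tending to $0$ at infinity and satisfying $\pi(0)\le1/L$, such that for every $w\in(0,1]$ Player 1 has a rule that ensures (a)–(d) against every adviser and every strategy of Player 2.*

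*(a) The first round is real. In rounds that start with $r<r_0$, Player 1 plays $s_1$ if the round is real and names $s_2$ if it is fictitious.*

*(b) At every position with $r\ge r_0$ reached without an alarm, there is $\theta\in(1,\Theta]$ with*
$$\theta\,\delta_1(X)\ge\delta_1(Z)+L\sqrt r,\qquad\theta\,\delta_2(Z)\ge\delta_2(X)+L\sqrt r.$$

*(c) At every position reached without an alarm, $\|X-Z\|\le\omega(r)\,r$.*

*(d) The probability that the alarm sounds when the clock is at least $r$ is at most $\pi(r)$.*

Property (b) transfers the constraints in opposite directions. If the adviser respects $D_1$ in the fictitious play, then Player 1 respects it in the real play. If Player 2 respects $D_2$ in the real play, then the fictitious play respects it too. Property (c) says that the two plays have asymptotically equal averages. It also gives a constant $r_*$, depending only on $\omega$, such that before the alarm
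$$r\le\max\{r_*,\,3\min(X^0,Z^0)\}.\tag{2}$$

The proof rests on two lemmas. The first is the only place where (NA) is used.

**Lemma 7.** *For $(\lambda,\mu,\nu)\in\Lambda_1\times\Lambda_2\times\mathbb R^{n+1}$, consider the inequalities*
$$v(\theta\lambda-\mu+\nu)\le-\varepsilon\|\nu\|,\qquad v(\lambda-\theta\mu+\nu)\ge\varepsilon\|\nu\|.\tag{3}$$

*(i) For every $\varepsilon>0$ there is $\vartheta(\varepsilon)>1$ such that (3) has no nonzero solution when $1<\theta\le\vartheta(\varepsilon)$.*

*(ii) For every $\theta>1$, (3) has no nonzero solution with $\nu=0$.*

*Proof.* If (i) fails, there are $\theta_k\downarrow1$ and solutions $(\lambda_k,\mu_k,\nu_k)$ of norm $1$ that converge to some $(\lambda,\mu,\nu)$. Passing to the limit in (3) gives $\nu=0$ and $v(\lambda-\mu)=0$. In particular, $(\lambda,\mu)\neq0$.

Let $q_k$ be optimal for Player 2 in the first game of (3), and let $p_k$ be optimal for Player 1 in the second. At $U(p_k,q_k)$, the first affine function is nonpositive and the second is nonnegative. Their difference is $(\theta_k-1)(\lambda_k+\mu_k)$, so
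$$(\lambda_k+\mu_k)(U(p_k,q_k))\le0.$$
A limit point $(p,q)$ of $(p_k,q_k)$ is an optimal pair in $\lambda-\mu$. It satisfies $2\lambda(U(p,q))=(\lambda+\mu)(U(p,q))\le0$, contradicting (NA).

For (ii), apply (i) to $(\lambda,\mu/\theta,0)$. By homogeneity, for all nonzero $(\lambda,\mu)$ and all $\theta\in(1,\vartheta(1)]$,
$$v(\lambda-\mu)\ge0\ \Longrightarrow\ v(\theta^2\lambda-\mu)>0.$$
By iteration this holds for every $\theta>1$. Applying it to $(\lambda,\theta\mu)$ gives (ii). $\square$

For $\theta>1$ define the open convex cone
$$O(\theta):=\{(X,Z):\delta_1(\theta X-Z)>0,\ \delta_2(\theta Z-X)>0\}.$$
By (S), the compact convex set
$$M_0:=\bigl\{\tfrac12\bigl(\hat U(s_1,q),\hat U(p,s_2)\bigr):p\in\Delta(I),\ q\in\Delta(J)\bigr\}$$
lies in $O(\theta)$ for all large $\theta$.

Call a nonempty compact convex set $M\subseteq\{r=1\}$ *enforceable* if, whenever $\ell\cdot X-\ell'\cdot Z\ge0$ on $M$, we have $v(\ell)\ge0$ or $v(\ell')\le0$.

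**Lemma 8.** *There are enforceable sets $M_1,M_2,\dots$ and a bounded sequence $\theta_k>1$ such that $M_{k-1}\cup M_k\subseteq O(\theta_k)$ for every $k\ge1$, and $\max_{M_k}\|X-Z\|\to0$.*

*Proof.* For $(p,q)\in\Delta(I)\times\Delta(J)$, let $R(p,q)$ be the convex hull of the points $(\hat U(i,q),0)$, $i\in I$, and $(0,\hat U(p,j))$, $j\in J$.

**Step 1:** Each $R(p,q)$ meets $O(\theta)$. If $\theta\le\vartheta(\varepsilon)$, it meets $O(\theta)\cap\{\|X-Z\|<\varepsilon\}$.

Suppose that the second claim fails. Then the image of $R(p,q)$ under the linear map
$$(X,Z)\mapsto(\theta X-Z,\ \theta Z-X,\ X-Z)$$
misses the open convex set $\{\delta_1>0\}\times\{\delta_2>0\}\times\{\|\cdot\|<\varepsilon\}$. Hence some nonzero functional $(\lambda,\mu,\nu)$ has a supremum on the image that is at most its infimum on this product.

The infimum is finite, so $\lambda\in\Lambda_1$, $\mu\in\Lambda_2$, and the infimum equals $-\varepsilon\|\nu\|$. Evaluating at the points that generate $R(p,q)$ gives, for all $i$ and $j$,
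$$(\theta\lambda-\mu+\nu)\cdot\hat U(i,q)\le-\varepsilon\|\nu\|,\qquad(\lambda-\theta\mu+\nu)\cdot\hat U(p,j)\ge\varepsilon\|\nu\|.$$
This implies (3) and contradicts Lemma 7(i). For the first claim, omit the third factor and use Lemma 7(ii).

**Step 2:** An open convex set $O$ that meets every $R(p,q)$ contains an enforceable set.

For each $(p,q)$, some closed ball in $O$ meets $R(p',q')$ for all $(p',q')$ near $(p,q)$. By compactness, finitely many such balls serve all pairs. Let $M$ be the intersection of their convex hull with $\{r=1\}$. Then $M\subseteq O$, and $M$ meets every $R(p,q)$.

If $v(\ell)<0<v(\ell')$, take $q$ optimal in $\ell$ and $p$ optimal in $\ell'$. Then $\ell\cdot X-\ell'\cdot Z$ is negative on $R(p,q)$, hence somewhere on $M$. So $M$ is enforceable.

**Step 3:** Construction of the sequence.

By Steps 1 and 2, we can choose an enforceable set $M(\theta)\subseteq O(\theta)$ for each $\theta>1$, in such a way that $\max_{M(\theta)}\|X-Z\|\to0$ as $\theta\downarrow1$. Since $M(\theta)$ is compact, there is an open interval $G(\theta)\subseteq(1,\theta+1)$ around $\theta$ such that $M(\theta)\subseteq O(\theta')$ for all $\theta'\in G(\theta)$.

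Choose $\theta_1>1$ with $M_0\subseteq O(\theta_1)$, and let $u_m:=1+(\theta_1-1)/m$. The interval $[u_{m+1},u_m]$ is connected. We can therefore pass from $u_m$ to $u_{m+1}$ through finitely many of its points, so that the intervals $G$ of consecutive points intersect. Concatenating these lists gives a sequence $\theta'_1=\theta_1,\theta_2',\dots$ that tends to $1$. Set $M_k:=M(\theta'_k)$, and for $k\ge2$ choose $\theta_k\in G(\theta'_{k-1})\cap G(\theta'_k)$. $\square$

*Proof of Lemma 6.* Let $\Theta:=\sup_k\theta_k$, and let $C_k$ be the closed convex cone generated by $M_k$.

**Step 1:** The epochs.

Choose $r_0<r_1<\cdots$ so large that
$$r_0^{3/4}\ge c,\qquad r_k^{3/4}\ge c(r_{k-1}+1)\ \ (k\ge1),\qquad\sum_{k\ge0}11c^2r_k^{-1/2}\le\frac1L.\tag{4}$$
We also require that, for $k\geq 1$, every position with clock $r\ge r_{k-1}$ and within distance $3r^{3/4}$ of $C_{k-1}+C_k$ satisfy
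$$\delta_1(\theta_kX-Z)\ge L\sqrt r,\qquad\delta_2(\theta_kZ-X)\ge L\sqrt r.\tag{5}$$
This holds once $r_{k-1}$ is large. Indeed, both left-hand sides are at least some $\gamma_k>0$ on $M_{k-1}\cup M_k$. They are superadditive, homogeneous, and Lipschitz, so at such a position they are at least $\gamma_kr-O(r^{3/4})$.

Epoch $0$ consists of the rounds that start with $r<r_0$. Epoch $k\ge1$ consists of those that start with $r_{k-1}\le r<r_k$. Let $Y_k$ be the sum of the increments of the position made so far in epoch $k$.

**Step 2:** The rule.

In epoch $0$, Player 1 plays a real round with $s_1$ if $X^0\le Z^0$, and otherwise names $s_2$. This gives (a). It also keeps $|X^0-Z^0|\le1$, so $d(Y_0,C_0)\le c$.

In epoch $k\ge1$, let $\Pi$ be the projection of $Y_k$ on $C_k$, and write $\Pi-Y_k=(\ell,-\ell')$. This functional is nonnegative on $C_k$. If $v(\ell)\ge0$, Player 1 plays a real round with an optimal mixed action of the game $\ell$. Otherwise $v(\ell')\le0$, because $M_k$ is enforceable, and he names an optimal mixed action of Player 2 in the game $\ell'$. After the round he sounds the alarm if $d(Y_k,C_k)>r^{3/4}$.

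**Step 3:** Properties (b) and (c).

Consider a position reached without an alarm, with $r_{k-1}\le r<r_k$. By (4), the sum of the increments made before epoch $k-1$ has norm at most $r^{3/4}$. The vectors $Y_{k-1}$ and $Y_k$ are within $r^{3/4}$ of their respective cones. So the position is within $3r^{3/4}$ of $C_{k-1}+C_k$, and (5) holds. Superadditivity gives (b).

With $\varepsilon_k:=\max_{M_{k-1}\cup M_k}\|X-Z\|$, the position also satisfies
$$\|X-Z\|\le\varepsilon_k(r+5r^{3/4})+5r^{3/4}.$$
Since $\varepsilon_k\to0$, and since $\|X-Z\|\le cr$ always holds, we obtain (c).

**Step 4:** Property (d).

In epoch $k\ge1$, the increment $\chi$ of a round satisfies $E\langle\Pi-Y_k,\chi\rangle\ge0$, conditionally on the past. Moreover,
$$d(Y_k+\chi,C_k)^2\le d(Y_k,C_k)^2-2\langle\Pi-Y_k,\chi\rangle+\|\chi\|^2,$$
and $\|\chi\|^2$ is at most $c^2$ times the increment of the clock.

Fix $R\ge r_{k-1}$. Stop the process $d(Y_k,C_k)^2+c^2(3R-r)$ at the alarm, at the end of the epoch, or when $r\ge2R$, whichever comes first. The result is a nonnegative supermartingale with initial value at most $3c^2R$. An alarm with $r\in[R,2R)$ requires it to exceed $R^{3/2}$. By the maximal inequality, this has probability at most $3c^2R^{-1/2}$.

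Summing over $R=2^lr_{k-1}$, $l\ge0$, bounds the probability of an alarm in epoch $k$ by $11c^2r_{k-1}^{-1/2}$. Let $\pi(r)$ be the sum of these bounds over all $k\ge1$ with $r_k+1\ge r$. Then (d) holds, and (4) gives $\pi(0)\le1/L$ and $\pi(r)\to0$. $\square$

### 2.3 The Strategy $\sigma^*$

Let $K\subseteq\overline A\cap\overline D_1$ be a $B$-set inside $D_2$. We first define an adviser who follows Blackwell's strategy for $K$.

Fix $z_0\in K\cap D_2$, and let $Q\subseteq D_2$ be the convex hull of $z_0$ and the points $U(i,s_2)$. Choose $N_0\ge1$ such that every point within distance $c/\sqrt{N_0}$ of $Q$ lies in $D_2$. After $m$ fictitious rounds, define $z_m$ by
$$(N_0+m)\hat z_m=N_0\hat z_0+Z,$$
and let $y_m$ be a closest point of $K$ to $z_m$. If $y_m\in D_2$, the adviser's next reply is a mixed action that satisfies (1) for $(z_m,y_m)$. Otherwise it is $s_1$.

If $y_m\in D_2$, then (1) gives
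$$(N_0+m+1)^2\|z_{m+1}-y_m\|^2\le(N_0+m)^2\|z_m-y_m\|^2+c^2.$$
Hence, as long as $y_0,\dots,y_{m-1}\in D_2$,
$$(N_0+m)\|z_m-y_m\|\le c\sqrt m.\tag{6}$$
With $c':=c(N_0+1)$, it follows for $r\ge1$ that
$$\|Z-(N_0+m)\hat y_m\|\le c'\sqrt r.\tag{7}$$

The strategy $\sigma^*$ consists of successive *attempts*. An attempt that starts after stage $t_0\ge0$ is a new doubled game with this adviser. In it, Player 1 follows the rule of Lemma 6 with
$$w=1,\qquad L=ct_0+\Theta(c+c')+1.$$
The first attempt has $t_0=0$, and each alarm starts a new one. If the average payoff ever leaves $D_2$, Player 1 plays $s_1$ forever. By (2) and Lemma 6(a), only finitely many fictitious rounds separate two real stages, so $\sigma^*$ is a behavior strategy.

**Lemma 9.** *The strategy $\sigma^*$ is admissible. At every position from which an attempt continues, $y_m\in D_2$.*

*Proof.* We argue by induction over the rounds. In particular, (6) holds at the current position. If $t$ stages have been played in all, then $t\hat g_t=t_0\hat g_{t_0}+X$, where $0\cdot\hat g_0:=0$.

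Suppose that $r<r_0$. Then $z_m\in Q$, and (6) gives $\|z_m-y_m\|\le c/\sqrt{N_0}$. So $y_m\in D_2$. If the next round is real, it uses $s_1$, and the average stays in $D_1$.

Suppose that $r\ge r_0$. Since the attempt continues, $g_t\in D_2$, and therefore $\delta_2(X)\ge-ct_0$. Lemma 6(b) gives
$$\delta_2(Z)\ge\frac{L\sqrt r-ct_0}{\Theta}>c'\sqrt r.$$
By (7), $y_m\in D_2$. Since $y_m\in\overline D_1$, (7) also gives $\delta_1(Z)\ge-c'\sqrt r$. Using Lemma 6(b) again,
$$\delta_1(t\hat g_t)\ge\delta_1(X)\ge\frac{(L-c')\sqrt r}{\Theta}>c.$$
Thus $g_{t+1}\in D_1$, whatever actions are played. $\square$

**Lemma 10.** *The strategy $\sigma^*$ approaches $K$.*

*Proof.* Fix $\varepsilon>0$, and choose $k$ with $2^{-k}<\varepsilon/2$. Conditionally on the past, each attempt ends in an alarm with probability at most $1/2$.

Set $T_0:=0$. Given $T_l$, use Lemma 6(d) to choose $T_{l+1}>T_l$ such that an attempt with $t_0\le T_l$ has probability less than $\varepsilon/(2k)$ of sounding its alarm after stage $T_{l+1}$. Then, against every admissible $\tau$, with probability greater than $1-\varepsilon$ some attempt starts by stage $T_k$ and never ends.

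In that attempt, (7) and Lemma 6(c) give, just after stage $t$,
$$\|t\hat g_t-(N_0+m)\hat y_m\|\le e:=ct_0+\omega(r)r+c'\sqrt r.$$
The first coordinate shows that $|t-(N_0+m)|\le e$. Hence $d(g_t,K)\le(1+c)e/t$. By (2), $e=o(t)$, uniformly over plays and over the finitely many values $t_0\le T_k$. $\square$

Since $K\subseteq\overline A$, Lemmas 5, 9, and 10 prove Theorem 4.

## 3. The Case that $D_2$ is a Half-Space

Without constraints, a closed convex set $C$ is approachable if and only if $v(\lambda)\ge0$ for every $\lambda$ in the cone $C^*$ of affine functions that are nonnegative on $C$. Suppose now that Player 2 must keep one affine function $b$ positive. It is natural to replace $\lambda$ by $\lambda-\beta b$, with a multiplier $\beta\ge0$. The next theorem says how the multipliers for different directions must fit together.

**Theorem 11.** *Assume (S) and (NA), and let $D_2=\{b>0\}$. Let $A$ be nonempty, closed, and convex, and put $C:=A\cap\overline D_1$. Player 1 can approach $A$ if and only if there is a concave, positively homogeneous function $f:C^*\to[0,\infty)$ such that*
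$$v\bigl(\lambda-f(\lambda)\,b\bigr)\ge0\quad\text{for all }\lambda\in C^*.\tag{8}$$
*It suffices to find such a function on the relative interior of $C^*$.*

*Proof.* **Step 1:** Necessity.

By Theorem 4, $C$ contains a $B$-set $K$ inside $D_2$. Define
$$f(\lambda):=\inf_{y\in K\cap D_2}\frac{\lambda(y)}{b(y)}.$$
On $C^*$ this function is finite, nonnegative, concave, and positively homogeneous.

For $\varepsilon>0$, the infimum that defines $f(\lambda+\varepsilon)$ is attained at some $y\in K\cap D_2$, because the ratio tends to infinity as $b(y)\downarrow0$. The affine function $\ell:=\lambda+\varepsilon-f(\lambda+\varepsilon)b$ is nonnegative on $K$ and vanishes at $y$. Hence $y$ is a closest point of $K$ to $y-\nabla\ell$, and (1) gives $v(\ell)\ge0$. As $\varepsilon\downarrow0$ we have $f(\lambda+\varepsilon)\downarrow f(\lambda)$, and (8) follows.

**Step 2:** An auxiliary cone.

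Conversely, let $f$ be given on the relative interior of $C^*$. A supergradient, together with homogeneity, gives a vector $Z_0$ with $f(\lambda)\le\lambda\cdot Z_0$. Extend $f$ to $C^*$ by its closure. The closure is concave and upper semicontinuous, and its values are limits along segments from the relative interior (Rockafellar, 1970, Theorems 7.4 and 7.5). So it is nonnegative and homogeneous, and it still satisfies (8) and the linear bound.

The convex cone $\Gamma:=\{(\lambda,-\beta):\lambda\in C^*,\ \beta\le f(\lambda)\}$ is now closed. Its dual cone is
$$W:=\{(X,y)\in\mathbb R^{n+1}\times[0,\infty):\lambda\cdot X\ge f(\lambda)y\text{ for all }\lambda\in C^*\}.$$
Thus $\Gamma$ is the dual cone of $W$, and $(Z_0,1)\in W$.

**Step 3:** A strategy that approaches $C$ but ignores $D_1$.

Set $\kappa_0:=1$, $d_0:=0$, and $P_0:=(Z_0,1)$. With $\chi_t:=(\hat U(i_t,j_t),b(U(i_t,j_t)))$, define
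$$d_t:=d(P_{t-1}+\chi_t,W),\qquad\kappa_t:=\max\{\kappa_{t-1},1+d_t\},\qquad P_t:=\sum_{l\le t}\chi_l+\kappa_t(Z_0,1).$$
Adding a vector of $W$ does not increase the distance to $W$, so $d(P_t,W)\le d_t$. Against an admissible $\tau$, the last coordinate of $P_t$ is at least $1+d_t$. The projection $(X,y)$ of $P_t$ on $W$ therefore has $y\ge1$.

Write $(X,y)-P_t=(\lambda,-\beta)$. This vector lies in $\Gamma$ and is orthogonal to $(X,y)$. Hence
$$0=\lambda\cdot X-\beta y\ge(f(\lambda)-\beta)y\ge0,$$
so $\beta=f(\lambda)$. At stage $t+1$, Player 1 plays optimally in the game $\lambda-f(\lambda)b$.

Let $c_1$ bound the norms $\|\chi_t\|$. By (8), the conditional expectation of $d_{t+1}^2$ is at most $d_t^2+c_1^2$. The maximal inequality gives $P[\max_{t\le R}d_t\ge R^{3/4}]\le c_1^2R^{-1/2}$. Summing over powers of $2$ shows that, with probability $1-O(T^{-1/2})$ uniformly in $\tau$, we have $\kappa_t\le1+(2t)^{3/4}$ for all $t\ge T$.

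We also have $\|t\hat g_t-X\|\le(1+\|Z_0\|)\kappa_t$. On the above event and for large $t$, it follows that $X=X^0\hat x$ with $X^0>0$ and $\|g_t-x\|=O(t^{-1/4})$. Every member of $C^*$ is nonnegative at $x$, so $x\in C$.

**Step 4:** Restoring the constraint of Player 1.

Step 3 shows that $C$ is nonempty and that Player 1 can approach it when $D_1$ is replaced by $\mathbb R^n$. By Lemma 5, $C$ contains a $B$-set inside $D_2$. Theorem 4 completes the proof. $\square$

The next example shows that concavity can be neither dropped nor replaced by linearity.

**Example 12.** Let $D_1=\mathbb R^3$, $b(x)=x_3$, and $A=\{x_1\ge0,\ x_2\ge0\}$. Consider the two payoff matrices
$$\begin{pmatrix}(1,0,1)&(0,1,1)&(-1,0,-1)\\(1,0,1)&(0,1,1)&(0,-1,-1)\end{pmatrix},\qquad\begin{pmatrix}(-1,0,-1)&(0,-1,-1)&(1,0,1)\\(-1,0,-1)&(0,-1,-1)&(0,1,1)\end{pmatrix}.$$
Both satisfy (S) and (NA). The members of $A^*$ are $\lambda=\lambda_0+\lambda_1x_1+\lambda_2x_2$ with nonnegative coefficients. In the two games, respectively, $v(\lambda-\beta b)$ equals
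$$\lambda_0-|\beta-\min(\lambda_1,\lambda_2)|\qquad\text{and}\qquad\lambda_0-|\beta-\max(\lambda_1,\lambda_2)|.$$

In the first game, $f=\min(\lambda_1,\lambda_2)$ satisfies (8), so Player 1 can approach $A$. No linear function satisfies (8).

In the second game, (8) forces $f=\max(\lambda_1,\lambda_2)$ when $\lambda_0=0$. This function is not concave, so Player 1 cannot approach $A$. Yet he can approach every half-space that contains $A$, by always playing the row $i$ with the larger $\lambda_i$.

Theorem 11 yields a formula for zero-sum games. Let $\varphi$ be an affine function, which Player 1 maximizes.

**Corollary 13.** *Let $\Lambda_1$ be generated by $a_1,\dots,a_k$ and $\Lambda_2$ by $b$, with $D_1=\{a_1>0,\dots,a_k>0\}$ and $D_2=\{b>0\}$. Assume (S) and (NA). The game in admissible strategies with payoff $\liminf_t\varphi(g_t)$ has the value*
$$V=\sup_{\substack{f:\,\mathbb R_+^k\to\mathbb R_+\\ f\text{ concave}}}\ \inf_{\alpha\in\mathbb R^k_+}\ v\Bigl(\varphi+\sum_{l=1}^k\alpha_la_l-f(\alpha)\,b\Bigr).$$
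*Each player can secure $V$ almost surely, up to any $\varepsilon>0$.*

*Proof.* Replacing $U$ by $(\varphi,a_1,\dots,a_k,b)\circ U$ affects neither admissibility nor (NA). We may therefore assume that these functions are the coordinates. For $A=\{\varphi\ge z\}$, each member of $C^*$ is uniquely of the form $\rho(\varphi-z)+\alpha\cdot a+\kappa$ with $\rho,\alpha,\kappa\ge0$.

If $z<V$, choose a concave $f$ for which the infimum is at least $z$. The function $\rho f(\alpha/\rho)$ is concave and homogeneous, and it satisfies (8) on the relative interior of $C^*$. So Player 1 can approach $A$, which gives $\liminf_t\varphi(g_t)\ge z$ almost surely.

If $z>V$, no function as in Theorem 11 exists, since its restriction to $\rho=1$, $\kappa=0$ would give $V\ge z$. By Theorems 4 and 11 and Lemma 5, Player 2 can ensure that $\liminf_t\varphi(g_t)<z$ almost surely. $\square$

## 4. The Case of Finite Horizons and Discounting

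We return to general open convex sets $D_1$ and $D_2$. Let $\mathcal P$ be the set of Lipschitz paths $\xi:[0,\infty)\to\mathbb R^n$ with $\xi(0)=0$ and $\dot\xi\in F$ almost everywhere. It is compact for the topology of locally uniform convergence. For real $N>0$, a play defines the path
$$\xi_N(s):=\int_0^sU(i_{\lceil Ns'\rceil},j_{\lceil Ns'\rceil})\,ds'.$$
For integer $N$ we have $\xi_N(1)=g_N$. The vector $\int_0^\infty e^{-s}\xi_N(s)\,ds$ is the discounted average payoff with discount factor $e^{-1/N}$.

**Theorem 14.** *Assume (S) and (NA). For every continuous $\Psi:\mathcal P\to\mathbb R$ there is a number $u$ with the following property. For every $\varepsilon>0$ and every sufficiently large $N$, there are admissible strategies $\sigma_N$ and $\tau_N$ such that, for all admissible $\sigma$ and $\tau$,*
$$P_{\sigma_N,\tau}[\Psi(\xi_N)\ge u-\varepsilon]\ge1-\varepsilon,\qquad P_{\sigma,\tau_N}[\Psi(\xi_N)\le u+\varepsilon]\ge1-\varepsilon.$$

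In particular, for an affine payoff $\varphi$, the values of the $N$-stage games converge, and so do the discounted values. Taking $\Psi(\xi)=-d(\xi(1),A)$ extends the theorem of Vieille (1992). If $u=0$, Player 1 can bring $g_N$ close to $A$ with high probability. If $u<0$, Player 2 can keep it at a fixed distance from $A$ with high probability.

*Proof.* Fix $\varepsilon\in(0,1/2)$. By uniform continuity there are $S\in\mathbb N$ and $\eta>0$ such that the values of $\Psi$ differ by at most $\varepsilon$ at any two paths that are $\eta$-close on $[0,S]$. Apply Lemma 6 with some $L>\max\{\Theta c,1/\varepsilon\}$.

**Step 1:** A game with perfect information.

For $m\in\mathbb N$, the game $\Gamma_m$ has $Sm$ stages and starts at $Z=0$. At each stage, Player 2 names $q\in\Delta(J)$ with $\delta_2(Z+\hat U(i,q))>0$ for all $i$. Player 1 then names $p\in\Delta(I)$ with $\delta_1(Z+\hat U(p,j))>0$ for all $j$, and $\hat U(p,q)$ is added to $Z$. The safe actions are always legal.

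The payoff is $\Psi(\zeta)$. Here $\zeta\in\mathcal P$ has derivative $U(p_l,q_l)$ on $((l-1)/m,l/m)$ for $l\le Sm$, and derivative $U(s_1,s_2)$ after $S$. By backward induction, $\Gamma_m$ has a value $u_m$, and both players have pure $\varepsilon$-optimal strategies.

**Step 2:** If $m$ is large and $N\ge m$, Player 1 can secure $u_m-2\varepsilon$ with probability at least $1-\varepsilon$.

Player 1 follows the rule of Lemma 6 with $w=m/N$. The adviser uses an $\varepsilon$-optimal strategy of Player 1 in $\Gamma_m$ for $Sm$ fictitious rounds, and replies $s_1$ afterwards. After an alarm, or if the average leaves $D_2$, Player 1 plays $s_1$ forever.

We check by induction that all fictitious moves are legal and that the real average stays in $D_1$. For $r<r_0$ this follows from Lemma 6(a). For $r\ge r_0$ we have $\delta_1(Z)\ge0$ and $\delta_2(X)\ge0$. Lemma 6(b) then gives $\delta_1(X)>c$ and $\delta_2(Z)>c$, so any next move of Player 1 is legal. Thus the strategy is admissible.

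Against an admissible $\tau$, with probability at least $1-\varepsilon$ there is no alarm. By (2), there are then infinitely many rounds of each kind. The fictitious rounds define a path $\zeta'\in\mathcal P$ that agrees on $[0,S]$ with an outcome $\zeta$ of $\Gamma_m$ satisfying $\Psi(\zeta)\ge u_m-\varepsilon$.

Just after a real stage $t\le SN$ we have, with $s=t/N$ and some $s'$,
$$X=m\,(s,\xi_N(s)),\qquad Z=m\,(s',\zeta'(s')).$$
By (2) and Lemma 6(c),
$$\|X-Z\|\le e_m:=\sup\{\omega(r)r:r\le\max(r_*,3mS)\}=o(m).$$
Both paths are $c$-Lipschitz, so
$$\sup_{[0,S]}\|\xi_N-\zeta\|\le\frac{(1+c)e_m+2c}{m}.$$
For large $m$ this is less than $\eta$, and then $\Psi(\xi_N)\ge u_m-2\varepsilon$.

**Step 3:** Conclusion.

Conditions (S) and (NA) are symmetric, so Lemma 6 also holds with the players exchanged. An $\varepsilon$-optimal strategy of Player 2 in $\Gamma_m$ is a valid adviser for him, one that ignores the current $p$. Repeating Step 2 shows that, for large $m$ and all $N\ge m$, Player 2 can secure $u_m+2\varepsilon$ with probability at least $1-\varepsilon$.

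Fix an $m$ that serves both players, and write $u^\varepsilon:=u_m$. Playing the strategies for $\varepsilon$ and $\varepsilon'$ against each other gives $|u^\varepsilon-u^{\varepsilon'}|\le2\varepsilon+2\varepsilon'$. Hence $u:=\lim_{\varepsilon\to0}u^\varepsilon$ exists, and it has the stated property. $\square$

The finite-horizon limit and the discounted limit can differ. This is known to occur in dynamic programming with infinitely many states (Lehrer and Sorin, 1992). Here it occurs in a $2\times2$ game.

**Example 15.** Player 1 waits or transmits, and Player 2 leaves the channel open or blocks it:
$$\begin{array}{c|c|c|}&\text{Open}&\text{Block}\\\hline\text{Wait}&(0,0)&(0,1)\\\hline\text{Transmit}&(1,0)&(0,1)\\\hline\end{array}$$
Let $\varphi=x_1$, $a=1-2x_1$, and $b=1-2x_2$, with $D_1=\{a>0\}$ and $D_2=\{b>0\}$. Thus successful transmissions and blocks must each have frequency below $1/2$. Wait and Open are safe, and (NA) holds by Lemma 2(ii). We show that the $N$-stage values tend to $1/4$ and the discounted values tend to $3/8$.

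*Upper bounds.* We measure time by $s=t/N$ and ignore rounding. In the $N$-stage game, Player 2 leaves the channel open until $s=1/2$ and then blocks until $s=1$. This holds Player 1 to $1/4$.

In the discounted game, he leaves it open until $\ln2$, blocks until $2\ln2$, and then alternates. The cumulative payoff of Player 1 lies below the path that has slope $0$ on $[\ln2,2\ln2]$ and slope $1/2$ elsewhere. This holds him to $\frac12\cdot\frac12+\frac12\cdot\frac14=\frac38$.

*Lower bounds.* Let Player 1 transmit whenever $t\,a(g_t)\ge2$. Consider any locally uniform limit $(x(s),y(s))$, as $N\to\infty$, of the rescaled accounts $\frac tN(a(g_t),b(g_t))$. Both functions are nonnegative and $1$-Lipschitz, and they vanish at $0$. The cumulative payoff is $(s-x(s))/2$.

The sum of the accounts changes only at (Wait, Open). Hence $z:=x+y$ is nondecreasing, and it is constant on every interval where $x>0$. Since $\dot x=0$ almost everywhere on $\{x=0\}$, we get $0\le\dot z\le\mathbf 1_{\{x=0\}}$.

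The number $x(1)$ is at most the time spent in $\{x>0\}$ during $[0,1]$. It is also at most $z(1)$, hence at most the time spent in $\{x=0\}$. So $x(1)\le1/2$, and the finite-horizon payoff is at least $1/4$.

The discounted payoff is $\frac12-\frac12\int_0^\infty e^{-s}x\,ds$. On a maximal interval $(s',s'')$ where $x>0$, we have $x(s)\le\min(s-s',z)$. This bound is nondecreasing in $s$. Its $e^{-s}$-weighted mean over $(s',s'')$ is therefore at most its mean over $(s',\infty)$ with $z$ held fixed, which is $1-e^{-z}$. Summing over these intervals and integrating by parts,
$$\int_0^\infty e^{-s}x\,ds\le\int_0^\infty e^{-s}(1-e^{-z})(1-\dot z)\,ds=\int_0^\infty e^{-s}(2-2e^{-z}-z)\,ds.$$
Subject to $z(s)\le s$, the last integrand is largest at $z(s)=\min(s,\ln2)$. For this function the middle integral equals $1/4$. So the discounted payoff is at least $3/8$.

A uniform value would equal both limits, so this game has none.

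## 5. The Case that Condition (NA) Fails

Suppose that $\Lambda_1$ is generated by a single account $a$ and $\Lambda_2$ by a single account $b$. Under (S), Condition (NA) says that $a(U(p,q))>0$ at every optimal pair of every game $a-\beta b$ with $\beta>0$ and value $0$. When the opposite strict inequality holds, a player who gets ahead can stay ahead, and the characterization breaks down.

**Proposition 16.** *Let $D_1=\{a>0\}$ and $D_2=\{b>0\}$, and assume (S). Suppose that, for some $\beta>0$, $v(a-\beta b)=0$ and $a(U(p,q))<0$ at every optimal pair of this game. Then the conclusion of Theorem 4 fails for at least one of the two players and some target.*

*Proof.* At the optimal pairs, $b=a/\beta$ is negative as well. Let $p$ be optimal in $a-\beta b$, and let $q'$ be optimal in $a-\beta'b$, where $\beta'>\beta$. As $\beta'\downarrow\beta$, the limit points of $q'$ are optimal in $a-\beta b$. Hence, for $\beta'$ close to $\beta$,
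$$v':=v(a-\beta'b)\ge-(\beta'-\beta)\,b(U(p,q'))>0.$$
In the same way, $v'':=v(a-\beta''b)<0$ for some $\beta''\in(0,\beta)$. Define
$$K_1:=F\cap\{a-\beta'b\ge v',\ b\ge0\},\qquad K_2:=F\cap\{a-\beta''b\le v'',\ a\ge0\}.$$
These are disjoint compact sets, with $K_1\subseteq D_1$ and $K_2\subseteq D_2$.

Let $p'$ be optimal in $a-\beta'b$. The convex set $G:=F\cap\{a-\beta'b\ge v'\}$ contains every $U(p',j)$. In particular, $U(p',s_2)\in K_1\cap D_2$. If $y\in K_1\cap D_2$ is a closest point of $K_1$ to $x$, then $y$ minimizes the distance to $x$ over $G$ locally, hence globally. So $p'$ satisfies (1).

Thus $K_1$ is a $B$-set inside $D_2$. Symmetrically, $K_2$ is a $B$-set for Player 2 inside $D_1$. The players cannot both approach their sets, since the sets are disjoint. $\square$

The hypothesis holds, with $\beta=1$, when the pairs $(a,b)$ are given by
$$\begin{pmatrix}(1,1)&(1,2)\\(2,1)&(-1,-1)\end{pmatrix}.$$

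Call a game with one account per player *nondegenerate* if each game $a-\beta b$ of value $0$ has a unique optimal pair, at which $a\ne0$. For nondegenerate games that satisfy (S), Proposition 16 shows that (NA) is exactly the condition under which the characterization holds for both players and all targets.

Without (NA), the finite-horizon values may also fail to converge. The expanding cycle in the next example resembles those of the unstable queueing networks of Rybko and Stolyar (1992).

**Example 17.** Each player has the actions $1,2,3,s,f$. The payoff vector records a scalar payoff $\varphi$, a *fund* for each player, and three common *stocks*. Each player must keep the totals of his own fund and of the three stocks positive. Indices are taken modulo $3$. Say that $f$ beats every other action, that each of $1,2,3$ beats $s$, and that $k$ beats $k+1$.

- If the actions differ, the winner's fund gains $4$, the loser's fund gains $1$, and each stock gains $1$.
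- At $(s,s)$, each fund gains $1$ and the stocks gain $(2,1,1)$.
- At $(k,k)$, stock $k$ loses $1$, stock $k+1$ gains $2$, and the funds and the third stock do not change.
- At $(f,f)$, each fund loses $3$ and each stock gains $1$.

The payoff $\varphi$ is $1$ at $(1,1)$ and at $(f,j)$ for $j\ne f$, and it is $0$ otherwise.

The action $s$ is safe. An admissible strategy can use $k$ only when stock $k$ is at least $2$, and $f$ only when the player's fund is at least $4$. So the first stage is $(s,s)$.

The *reference play* continues with $(1,1)$ once, $(2,2)$ twice, $(3,3)$ four times, $(1,1)$ eight times, and so on. Each phase ends when its stock is down to $1$. The average $\gamma_N$ of $\varphi$ along this play satisfies $\limsup\gamma_N=4/7$ and $\liminf\gamma_N=1/7$.

When the reference play prescribes $k$, the only other actions that can be available are $s$ and $k+1$, and $k$ beats both. A player whose opponent deviates therefore gains a lead of $3$ in funds. He can then play $f$ forever, because the lead never shrinks and the opponent's fund stays at least $1$. The opponent can answer with $f$ in at most $(M+1)/4$ of the next $M$ stages.

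Let a player follow the reference play and respond to a deviation in this way, switching to $s$ if his prescribed action ever becomes unavailable. These strategies show that the value $v_N$ of the $N$-stage game satisfies
$$\gamma_N-\tfrac14-o(1)\le v_N\le\gamma_N.$$
Hence $\liminf v_N\le1/7<9/28\le\limsup v_N$.

## 6. Open Problems

The proof of Theorem 4 lowers $\theta$ along a sequence obtained by compactness, and it gives no explicit rate of convergence. We do not know whether Blackwell's rate $t^{-1/2}$ can always be attained under (S) and (NA).

The dual criterion of Theorem 11 relies on Player 2 having a single account, by which the other affine functions can be divided. When he has several accounts, Theorem 4 still applies, but we have no formula like that of Corollary 13. It would be interesting to find one, and to determine which of these games have a uniform value.
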